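\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tm}{\theta^{max}}
\newcommand{\env}{\overline{\theta}}

\begin{document}
\title{Near-Minimum Input Sets for Robust Practical Synchronization of Kuramoto Networks in a Half Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of heterogeneous oscillators can be synchronized by pinning some of its nodes to a reference signal. Existing algorithms for choosing these nodes have optimality bounds relative to a sufficient condition, which may demand far more inputs than the dynamics do. In this paper, we give a bound relative to the Kuramoto dynamics themselves. We assume positive symmetric couplings, intrinsic frequencies of bounded magnitude, and transient phase limits of at most $\Gamma<\pi/2$. We first show that one trajectory decides whether an input set works for all admissible frequencies and initial states. We then prove that a measure of constraint violation has submodularity ratio at least $\cos^2\Gamma$ on every network. A greedy algorithm therefore finds a valid input set that is at most $3(4+\ln(\Delta/\epsilon))/\cos^2\Gamma$ times as large as any set that is valid with frequency margin $\epsilon$, where $\Delta$ bounds the speed of the oscillators. Its running time is polynomial in the network size and $\Delta/\epsilon$. Under standard complexity assumptions, the logarithm cannot be removed, and no polylogarithmic factor is possible if $\Gamma>\pi/2$ or if the benchmark is the optimum for known frequencies of mixed sign.
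\end{abstract}

\section{Introduction}
\label{sec:intro}
Power grids, networks of clocks, and populations of neurons all depend on oscillators that keep a common frequency and nearby phases. The Kuramoto model is the standard description of such systems \cite{survey}. When the coupling is too weak to overcome the differences between oscillators, a designer can pin some nodes to an external reference. Each pinned node, or input, has a cost, so one wants as few as possible.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} formulated this problem for arbitrary graphs. Every trajectory from a box of initial states must remain in a safe box and converge to a point of a target box. They gave threshold tests that are sufficient for this property, and a greedy algorithm for selecting inputs. Their logarithmic bounds \cite[Lemma 5]{clark} compare each of the two stages of that algorithm with the optimum of an auxiliary problem, which depends on a randomly generated graph. The bounds do not compare the output with the number of inputs that the network needs. Tighter conditions, and the question of necessity, were left open.

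In this paper, we obtain such a comparison when the safe box lies in an open half circle around the reference. The tests of \cite{clark} see the intrinsic frequencies only through the numbers $|\omega_v|+\epsilon$, where $\epsilon>0$ is a margin. Accordingly, we call an input set $w$-robust if it works whenever $|\omega_v|\le w_v$ for all $v$, and our benchmark is the smallest $(w+\epsilon)$-robust set. Let $\Gamma$ be the largest phase deviation allowed by the safe box, and let $\Delta$ be the largest value of $w_v+\epsilon$ plus the total coupling at $v$. We prove the following for positive symmetric couplings.
\begin{itemize}
\item For $\Gamma\le\pi/2$, we give a necessary and sufficient condition for a set to be $w$-robust (Theorem \ref{th:env}). It is also exact for a known frequency vector whose entries have one sign.
\item For $\Gamma<\pi/2$, we define the overflow of an input set, which combines the transient and final constraints, and show that its reduction has submodularity ratio at least $\cos^2\Gamma$ (Theorem \ref{th:ratio}).
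\item For $\Gamma<\pi/2$, we find a $w$-robust set within a factor $3(4+\ln(\Delta/\epsilon))/\cos^2\Gamma$ of the benchmark, in time polynomial in the size of the instance and $\Delta/\epsilon$ (Theorem \ref{th:main}, the main result). The benchmark never exceeds the size of a set that passes the tests of \cite{clark}. On some $n$-node networks those tests need $(n-1)/2$ inputs, while our algorithm uses $O(\log n)$.
\item We prove three hardness results (Theorems \ref{th:log}--\ref{th:half}). Under standard complexity assumptions, they show that the order $\log(\Delta/\epsilon)$ is optimal for fixed $\Gamma$, and that neither the robust benchmark nor the half circle can be dropped.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:cond} characterizes the robust input sets. Section \ref{sec:sub} develops the selection algorithm, Section \ref{sec:hard} proves the lower bounds, and Section \ref{sec:concl} concludes.

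\section{Related Work}
\label{sec:related}
Synchronization without inputs is surveyed in \cite{survey}. For all-to-all coupling, D\"orfler and Bullo \cite{db} found a condition that is necessary and sufficient when the frequencies range over an interval. We take the same worst-case view of the frequencies. Wang and Doyle \cite{wang} gave sufficient conditions for trapping the phases near a given pacemaker.

The closest work is \cite{clark}, from which we take the model, the synchronization requirement, and the plan of selecting inputs greedily. Sahabandu et al.\ \cite{saha} later treated signed and directed couplings, which we do not cover. Their goal is frequency or phase synchronization, and their optimality bound is relative to the smallest set that meets a sufficient eigenvalue condition.

For linear consensus, a bound on the convergence error is supermodular in the leader set \cite{conv}. For controllability of linear systems, Olshevsky \cite{olsh} proved matching logarithmic upper and lower bounds on the approximation factor. The submodularity ratio is due to Das and Kempe \cite{dk} and has been applied to actuator placement in linear systems \cite{sk}. Our count of greedy steps adapts the analysis of submodular covering by Wolsey \cite{wolsey}.

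We also use three classical ideas from analysis. These are comparison of solutions of cooperative systems \cite{smith}, a change of variable that absorbs quadratic gradient terms, as in the Hopf--Cole transformation \cite{hopf}, and summation of the positive part of a subsolution, as in Kato's inequality \cite{kato}. We prove the versions that we need. The new step is to combine them into a bound on the submodularity ratio that does not depend on the network.

\section{Model and Preliminaries}
\label{sec:model}
This section gives the dynamics, the selection problem, and two lemmas on differential inequalities.

\subsection{System Model}
Let $G=(V,E)$ be an undirected graph with $n$ nodes, neighbor sets $N(v)$, and couplings $K_{uv}=K_{vu}>0$ on its edges. Write
\[
K_v=\sum_{u\in N(v)}K_{uv},\qquad C_v(x)=\sum_{u\in N(v)}K_{uv}\sin(x_v-x_u).
\]
In the frame that rotates with the reference, an input set $A\subseteq V$ and intrinsic frequencies $\omega\in\mathbb R^n$ give the dynamics
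\begin{equation}
\label{eq:km}
\dot\theta_v=\omega_v-C_v(\theta)\quad(v\notin A),\qquad \theta_v\equiv0\quad(v\in A).
\end{equation}
Phases are real numbers. Vector inequalities are coordinatewise, a scalar added to a vector is added to every coordinate, and $a^+=\max\{a,0\}$. We have $\sum_vC_v(x)=0$ and
\begin{equation}
\label{eq:lip}
|C_v(x)-C_v(y)|\le2K_v\|x-y\|_\infty .
\end{equation}
The sine is increasing on $[-\pi/2,\pi/2]$, so for $x,y\in[0,\pi/2]^n$,
\begin{equation}
\label{eq:order}
x_v-y_v=\max_u(x_u-y_u)\ \Longrightarrow\ C_v(x)\ge C_v(y).
\end{equation}

\subsection{Definitions of Synchronization}
An instance specifies a target $\gamma>0$, safety limits $\tm_v>0$, and initial bounds $\theta^0_v\in[0,\tm_v]$. Put $\Gamma=\max_v\tm_v$.

\begin{definition}[{\cite[Definition 6]{clark}}]
The set $A$ \emph{guarantees practical synchronization} for $\omega$ if every solution of (\ref{eq:km}) with $|\theta_v(0)|\le\theta^0_v$ for all $v$ satisfies $|\theta_v(t)|\le\tm_v$ for all $v$ and $t\ge0$, and converges to a point $\theta^*$ with $\|\theta^*\|_\infty\le\gamma$.
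\end{definition}

\begin{definition}
Let $w\ge0$. The set $A$ is \emph{$w$-robust} if it guarantees practical synchronization for every $\omega$ with $|\omega_v|\le w_v$ for all $v$. The smallest size of such a set is $k(w)$.
\end{definition}

The set $V$ is always $w$-robust. For a margin $\epsilon>0$, put
\[
\Delta=\max_v\,(w_v+\epsilon+K_v).
\]
An algorithm is \emph{efficient} if its running time is polynomial in the size of the instance and $\Delta/\epsilon$. It is an \emph{$\alpha$-approximation} if it returns a $w$-robust set of size at most $\alpha\,k(w+\epsilon)$. Thus the output must meet every constraint exactly, and the margin enters only the benchmark. All data are rational, except that angles may include a rational multiple of $\pi$.

\subsection{Preliminary Results}
By a theorem of {\L}ojasiewicz \cite{loj}, every bounded trajectory of the gradient flow of a real analytic function converges to a critical point. In the non-input coordinates, (\ref{eq:km}) is the gradient flow of $\sum_v\omega_v\theta_v+\sum_{\{u,v\}\in E}K_{uv}\cos(\theta_u-\theta_v)$. Hence every bounded solution of (\ref{eq:km}) converges to an equilibrium.

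Statements about derivatives of Lipschitz functions are understood to hold for almost every $t$.

\begin{lemma}
\label{lem:max}
Let $z_1,\dots,z_m$ be Lipschitz on $[0,t_1]$, and let $M=\max\{0,z_1,\dots,z_m\}$. Suppose that $M(0)=0$ and that, for some constant $L\ge0$, $\dot z_i\le Lz_i$ whenever $z_i=M>0$. Then $M\equiv0$.
\end{lemma}
\begin{IEEEproof}
Consider an interior time at which $M$ and all $z_i$ are differentiable. If $M=0$, then $M$ has a minimum and $\dot M=0$. If $M=z_i>0$, then $M-z_i$ has a minimum and $\dot M=\dot z_i$. Thus $\dot M\le LM$, and Gronwall's inequality applies.
\end{IEEEproof}

\begin{lemma}
\label{lem:comp}
Let $x,y:[0,t_1]\to(-\infty,\pi/2]^n$ be Lipschitz.
\begin{enumerate}
\item[(a)] If $x(0)\ge0$, and $\dot x_v+C_v(x)\ge0$ whenever $x_v<0$, then $x\ge0$.
\item[(b)] Let $x,y\ge0$ and $x(0)\le y(0)$. If $\dot x_v+C_v(x)\le\dot y_v+C_v(y)$ whenever $x_v>y_v$, then $x\le y$.
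\item[(c)] Let $x,y\ge0$ vanish on $A$, let $0<\eta\le\Delta/5$, and let $t_1\ge2/\eta$. If $\dot x_v+C_v(x)+2\eta\le\dot y_v+C_v(y)$ for all $v\notin A$, then $x_v(t_1)\le y_v(t_1)-\eta/\Delta$ for all $v\notin A$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each part follows from Lemma \ref{lem:max}. For (a), take $z=-x$. If $z_v=M>0$, then $C_v(x^+)\le0$, so (\ref{eq:lip}) gives $\dot z_v\le C_v(x)\le2K_vM$. For (b), take $z=x-y$ and use (\ref{eq:order}).

For (c), put $s(t)=\max\{\pi/2-\eta t,-\eta/\Delta\}$ and $z_v=x_v-y_v-s$ for $v\notin A$. Then $z(0)\le0$ and $s(t_1)=-\eta/\Delta$. Suppose that $z_v=M>0$. For a neighbor $u\notin A$ we have $\sin(x_v-x_u)\ge\sin(y_v-y_u)$. For a neighbor in $A$ we use $\sin x_v\ge\sin y_v-\eta/\Delta$, which holds because $x_v\ge y_v-\eta/\Delta$. Therefore $C_v(x)\ge C_v(y)-\eta$, and $\dot z_v\le-2\eta+\eta-\dot s\le0$.
\end{IEEEproof}

Part (c) assumes no order between the initial states. It will let us replace an infinite time horizon by a finite one.

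\section{Necessary and Sufficient Conditions for Practical Synchronization}
\label{sec:cond}
We first reduce robustness to a property of one trajectory. We then turn that property into a finite test and compare it with the tests of \cite{clark}.

\subsection{Statement of the Condition}
The \emph{envelope} of $(A,w)$ is the solution $\env$ of (\ref{eq:km}) with $\omega=w$ and $\env_v(0)=\theta^0_v$ for $v\notin A$.

\begin{theorem}
\label{th:env}
Let $\Gamma\le\pi/2$ and $w\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is $w$-robust.
\item[(b)] $A$ guarantees practical synchronization for $\omega=w$.
\item[(c)] For every $v$, the envelope satisfies $\env_v(t)\le\tm_v$ for all $t\ge0$ and $\limsup_{t\to\infty}\env_v(t)\le\gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Clearly (a) implies (b), and (b) implies (c). Assume (c). By Lemma \ref{lem:comp}(a), $\env(t)\in[0,\pi/2]^n$. Let $\theta$ solve (\ref{eq:km}) with admissible frequencies and initial state. We apply Lemma \ref{lem:max} to the $2n$ functions $\pm\theta_v-\env_v$.

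Suppose that their maximum $M$ is positive. By the symmetry $(\theta,\omega)\mapsto(-\theta,-\omega)$, it suffices to treat an index with $\theta_v-\env_v=M$. Then $v\notin A$. For each $u$, choose $y_u\in[-\env_u,\env_u]$ with $|\theta_u-y_u|\le M$. We have
\begin{multline*}
\sin(\env_v-y_u)-\sin(\env_v-\env_u)\\
=2\cos\Big(\env_v-\frac{\env_u+y_u}{2}\Big)\sin\frac{\env_u-y_u}{2}\ge0,
\end{multline*}
since $\env_v$ and $(\env_u\pm y_u)/2$ lie in $[0,\pi/2]$. Hence $C_v(\theta)\ge C_v(\env)-2K_vM$, and the derivative of $\theta_v-\env_v$ is at most $2K_vM$.

It follows that $|\theta_v(t)|\le\env_v(t)$ for all $v$ and $t$. So $\theta$ respects the safety limits. It is bounded and hence converges, and its limit has norm at most $\gamma$.
\end{IEEEproof}

\subsection{Verifying the Condition in Finite Time}
From here to the end of Section \ref{sec:sub}, assume $\Gamma<\pi/2$. Set
\[
\eta=\frac\epsilon5,\quad T_0=\frac2\eta,\quad T=T_0+\frac{\eta}{2\Delta^2},\quad\delta=\frac{\eta^2}{4\Delta^2},
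\]
and $F_v(x)=w_v+3\eta-C_v(x)$. Note that $|F_v|\le\Delta$.

The envelope of a poor input set may leave the half circle, where comparison fails. We therefore stop each phase at its safety limit and record the velocity that is discarded. Let $x^A_v\equiv\mu^A_v\equiv0$ for $v\in A$. For $v\notin A$, let $x^A_v(0)=\theta^0_v$ and
\begin{equation}
\label{eq:clip}
\dot x^A_v=F_v(x^A)-\mu^A_v,\quad
\mu^A_v=\begin{cases}F_v(x^A)^+,&x^A_v=\tm_v,\\0,&x^A_v<\tm_v.\end{cases}
\end{equation}
This is the projection of a Lipschitz vector field onto the convex polyhedron $\{x\le\tm\}$, so it has a unique absolutely continuous solution \cite{dn}. Each coordinate is $\Delta$-Lipschitz, and $0\le x^A\le\tm$ by Lemma \ref{lem:comp}(a).

\begin{definition}
The \emph{overflow} of $A$ is $D(A)=\sum_vD_v(A)$, where
\[
D_v(A)=\int_0^T\mu^A_v(t)\,dt+\big(x^A_v(T)-\gamma\big)^+ .
\]
\end{definition}

\begin{proposition}
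\label{prop:test}
(a) If $A$ is $(w+\epsilon)$-robust, then $D(A)=0$. (b) If $D_v(A)\le\delta$ for every $v$, then $A$ is $w$-robust.
\end{proposition}
\begin{IEEEproof}
Write $x=x^A$ and $\mu=\mu^A$.

(a) Let $y$ be the envelope of $(A,w+\epsilon)$. Then $0\le y\le\tm$, and $y$ converges to an equilibrium $y^*\le\gamma$. Lemma \ref{lem:comp}(b) gives $x\le y$. Suppose that $x_v(t)=\tm_v$ with $t>0$. Then $y_v$ attains its maximum $\tm_v$ at time $t$, so $\dot y_v(t)=0$. By (\ref{eq:order}), $C_v(x)\ge C_v(y)=w_v+5\eta$ at that time, and so $\mu_v(t)=0$. Finally, Lemma \ref{lem:comp}(c), applied to $x$ and the constant curve $y^*$, gives $x(T)\le y^*\le\gamma$.

(b) We first claim that $\mu_v\le\eta$ on $[0,T_0]$. Suppose that $\mu_v(t)>\eta$ with $t\le T_0$. By (\ref{eq:lip}), $F_v(x(t+s))>\eta-2\Delta^2s\ge0$ for $0\le s\le\eta/(2\Delta^2)$. During this interval $x_v$ cannot decrease, so it stays at $\tm_v$ and $\mu_v=F_v(x)$. Integrating gives $D_v(A)>\delta$, a contradiction. Thus
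\[
\dot x_v+C_v(x)\ge w_v+2\eta\quad\text{on }[0,T_0],\quad v\notin A.
\]
Let $\env$ be the envelope of $(A,w)$, and let $t^*\le\infty$ be the first time at which one of its coordinates reaches $\pi/2$. Up to that time $\env\ge0$, by Lemma \ref{lem:comp}(a). For $t\le\min\{T_0,t^*\}$, Lemma \ref{lem:comp}(b) gives $\env(t)\le x(t)$. For $T_0\le t\le t^*$, apply Lemma \ref{lem:comp}(c) on $[0,T_0]$ to the curves $\env(t-T_0+\cdot)$ and $x$. This yields
\[
\env_v(t)\le x_v(T_0)-\eta/\Delta\qquad(v\notin A).
\]
In both cases $\env(t)\le\tm<\pi/2$, so $t^*=\infty$. Moreover,
\[
x_v(T_0)\le x_v(T)+\frac{\eta}{2\Delta}\le\gamma+\delta+\frac{\eta}{2\Delta}\le\gamma+\frac\eta\Delta .
\]
Hence $\env(t)\le\gamma$ for $t\ge T_0$, and Theorem \ref{th:env} applies.
\end{IEEEproof}

\begin{lemma}
\label{lem:num}
For any $A$, all the numbers $D_v(A)$ can be computed efficiently to within $\delta/(8n)$.
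\end{lemma}
\begin{IEEEproof}
Choose a step $\tau\le1/\Delta$ that divides $T$. Starting from $y^0=x^A(0)$, update the non-input coordinates by
\[
y^{j+1}_v=\min\{\tm_v,\ y^j_v+\tau F_v(y^j)\}.
\]
The iterates are nonnegative because $C_v(y^j)\le K_vy^j_v$. Let $y(t)$ be their linear interpolation. By (\ref{eq:lip}), we always have $\dot y_v\le F_v(y)+2\tau\Delta^2$ for $v\notin A$. If $y_v<\tm_v-\tau\Delta$, the current step is not clipped, so also $\dot y_v\ge F_v(y)-2\tau\Delta^2$. By (\ref{eq:order}), Lemma \ref{lem:max} applies with $L=0$ to the functions $\pm(x^A_v-y_v)-\tau\Delta-2\tau\Delta^2t$. Thus
\[
\|x^A(t)-y(t)\|_\infty\le\tau\Delta(1+2\Delta T)\quad\text{on }[0,T].
\]
For $v\notin A$ we have
\begin{equation}
\label{eq:balance}
x^A_v(T)+\int_0^T\mu^A_v\,dt=\theta^0_v+\int_0^TF_v(x^A)\,dt .
\end{equation}
A Riemann sum for the last integral therefore gives $D_v(A)$ with error $O(\tau\Delta(1+\Delta T)^2)$. Since $\Delta T=O(\Delta/\epsilon)$, a number of steps polynomial in $n$ and $\Delta/\epsilon$ suffices. On the box $0\le y\le\tm$, the Jacobian of $y+\tau F(y)$ is a stochastic matrix. The update is thus nonexpansive in the maximum norm, and rounding errors grow at most linearly in the number of steps.
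\end{IEEEproof}

\subsection{Example and Comparison with the Threshold Tests}
\label{sec:example}
Algorithm 1 of \cite{clark} looks for a positively invariant box between the initial and safe boxes, and Algorithm 2 of \cite{clark} shrinks it into the target. Suppose that $A$ passes both tests for $\omega$ with margin $\epsilon$. The certificate consists of finitely many strict inequalities with right-hand sides $|\omega_v|+\epsilon$. It remains valid, with a smaller positive margin, for every $\omega'$ with $|\omega'_v|\le|\omega_v|+\epsilon$. By \cite[Propositions 1 and 2]{clark}, the trajectories for $\omega'$ stay in the safe box and eventually remain in the target. So $A$ is $(|\omega|+\epsilon)$-robust, and
\begin{equation}
\label{eq:bench}
k(|\omega|+\epsilon)\le|A| .
\end{equation}

The gap in (\ref{eq:bench}) can be of order $n$ for every $A$ that passes. Join a hub $z$ to nodes $p_1,\dots,p_m$ with coupling $100$, and join each $p_i$ to a leaf $q_i$ with coupling $1$. Let $\omega=w=0$, $\epsilon=0.005$, and $\gamma=\pi/4$. The initial bound is $1/2$ at each $p_i$ and $0$ elsewhere. The safety limit is $0.1$ at each $q_i$ and $\pi/4$ elsewhere.

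If neither $p_i$ nor $q_i$ is an input, then no admissible box is invariant. Indeed, when $\theta_{p_i}=1/2$, the leaf has positive velocity on the upper face of the box. The tests therefore need at least $m=(n-1)/2$ inputs.

Now take $A=\{z\}$, and let $p,q$ be the phases of one branch in the envelope of $(A,w+\epsilon)$. While $p,q\in[0,\pi/4]$, the function $W=q+p/50$ satisfies
\[
\dot W=1.02\epsilon+0.98\sin(p-q)-2\sin p\le1.02\epsilon-0.6W .
\]
Here we used $\sin(p-q)\le\sin p-0.7\sin q$, and $\sin s\ge0.9s$ on $[0,\pi/4]$. Since $W(0)=0.01$, we get $W\le0.01$ for all time. Thus $p\le1/2$ and $q\le0.01$, and Theorem \ref{th:env} shows that the single input $z$ is $(w+\epsilon)$-robust. As $\Delta=O(n)$, the algorithm of the next section uses $O(\log n)$ inputs.

\section{Weakly Submodular Approach to Input Selection}
\label{sec:sub}
By Proposition \ref{prop:test}, it is enough to drive the overflow close to zero with few inputs. We show that a group of new inputs cannot do much better than the sum of its members, and then analyze the greedy rule. Put $\rho=\cos^2\Gamma$.

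\subsection{Monotonicity of the Overflow}
\begin{lemma}
\label{lem:mono}
(a) If $A\subseteq A'$, then $x^{A'}\le x^A$, $\mu^{A'}\le\mu^A$, and $D_v(A')\le D_v(A)$ for all $v$.
(b) $D(A)-D(A\cup\{v\})\ge D_v(A)$ for all $A$ and $v$.
(c) $D(\emptyset)-D(B)\le12|B|\Delta/\epsilon$ for all $B$.
\end{lemma}
\begin{IEEEproof}
If $x^{A'}_v>x^A_v$, then $v\notin A'$ and $\mu^A_v=0$. Lemma \ref{lem:comp}(b) therefore gives $x^{A'}\le x^A$. If $\mu^{A'}_v>0$, then $x^{A'}_v=x^A_v=\tm_v$, and $F_v(x^{A'})\le F_v(x^A)$ by (\ref{eq:order}). This proves (a). Part (b) follows because $D_v(A\cup\{v\})=0$.

For (c), let $U(A)$ be the sum over $v$ of the left side of (\ref{eq:balance}). By (a), $D(\emptyset)-D(B)\le U(\emptyset)-U(B)$. Since $\sum_{v\in V}F_v(x)$ does not depend on $x$,
\[
U(\emptyset)-U(B)=\sum_{b\in B}\Big(\theta^0_b+\int_0^TF_b(x^B)\,dt\Big)\le|B|(\Gamma+\Delta T).
\]
Finally, $\Gamma+\Delta T\le\pi/2+10\Delta/\epsilon+1/10\le12\Delta/\epsilon$.
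\end{IEEEproof}

\subsection{Submodularity Ratio of the Overflow}
The drop in phase caused by new inputs obeys a nonlinear equation, so the drops caused by different inputs cannot be added directly. We use two changes of variable. One turns each drop into a subsolution, and the other into a supersolution, of the same linear equation. For $h\in[0,\Gamma]$, define
\begin{align*}
\varphi(h)&=\sin\Gamma-\sin(\Gamma-h),\\
\psi(h)&=\cos\Gamma\,\big(\tan\Gamma-\tan(\Gamma-h)\big).
\end{align*}
Both functions increase from $0$ to $\sin\Gamma$. The first is convex with $\varphi'\ge\cos\Gamma$, and the second is concave with $\psi'\le1/\cos\Gamma$. Hence
\begin{equation}
\label{eq:sandwich}
h\cos\Gamma\le\varphi(h)\le\psi(h)\le h/\cos\Gamma .
\end{equation}

\begin{lemma}
\label{lem:trig}
Let $0\le h_v\le x_v\le\Gamma$ and $0\le h_u\le x_u\le\Gamma$. Put $d=x_v-x_u$ and $J=\sin(d+h_u-h_v)-\sin d$. Then
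\begin{align*}
\varphi'(h_v)\,J&\le\big(\varphi(h_u)-\varphi(h_v)\big)\cos d,\\
\psi'(h_v)\,J&\ge\big(\psi(h_u)-\psi(h_v)\big)\cos d .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $p=\Gamma-h_v$, $q=\Gamma-h_u$, and $r=p-q$. The hypotheses give $-p\le d\le q$. The quantity
\[
J/\cos d=\sin r-(1-\cos r)\tan d
\]
is nonincreasing in $d$. Evaluating it at $d=q$ and $d=-p$ gives
\[
\frac{\sin p-\sin q}{\cos q}\le\frac{J}{\cos d}\le\frac{\sin p-\sin q}{\cos p}.
\]
The upper bound is the first claim, because $\varphi'(h_v)=\cos p$ and $\varphi(h_u)-\varphi(h_v)=\sin p-\sin q$. For the second claim, note that
\[
\sin p-\sin q=\cos p\sin r+(1-\cos r)\sin p\ge\cos p\sin r .
\]
Since $\psi'(h_v)=\cos\Gamma/\cos^2p$, the lower bound yields
\[
\frac{\psi'(h_v)J}{\cos d}\ge\frac{\cos\Gamma\,\sin r}{\cos p\cos q}=\cos\Gamma\,(\tan p-\tan q).
\]
The right side equals $\psi(h_u)-\psi(h_v)$.
\end{IEEEproof}

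The next theorem states that $D(\emptyset)-D(\cdot)$ has submodularity ratio at least $\rho$ in the sense of \cite{dk}.

\begin{theorem}
\label{th:ratio}
If $\Gamma<\pi/2$, then for all $A,B\subseteq V$,
\begin{equation}
\label{eq:ratio}
D(A)-D(A\cup B)\le\frac1\rho\sum_{b\in B}\big(D(A)-D(A\cup\{b\})\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We may assume that $A\cap B=\emptyset$. Write $x=x^A$. For $S\subseteq B$, put $h^S=x-x^{A\cup S}$ and $\nu^S=\mu^A-\mu^{A\cup S}$, and abbreviate the superscript $\{b\}$ to $b$. By Lemma \ref{lem:mono}, $0\le h^S\le x$ and $0\le\nu^S\le\mu^A$. With $r_v=(x_v(T)-\gamma)^+$, define
\begin{align*}
e_v(t)&=\nu^B_v(t)-\rho^{-1}\sum_{b}\nu^b_v(t),\\
f_v&=\min\{h^B_v(T),r_v\}-\rho^{-1}\sum_b\min\{h^b_v(T),r_v\}.
\end{align*}
Then (\ref{eq:ratio}) is equivalent to
\begin{equation}
\label{eq:goal}
\int_0^T\sum_ve_v\,dt+\sum_vf_v\le0 .
\end{equation}
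We control both terms with the functions
\[
Z_v(t)=\varphi(h^B_v(t))-\sum_{b\in B}\psi(h^b_v(t)).
\]

\emph{Step 1: a linear inequality.} For $v\notin A\cup B$, subtracting two copies of (\ref{eq:clip}) gives $\dot h^S_v=C_v(x-h^S)-C_v(x)-\nu^S_v$. The term of this difference that belongs to a neighbor $u$ is $K_{uv}J$, with $J$ as in Lemma \ref{lem:trig}. Put $c_{uv}(t)=K_{uv}\cos(x_v-x_u)$. These weights are positive and symmetric, and they do not depend on $S$. Apply the first inequality of Lemma \ref{lem:trig} to $h^B$ and the second to each $h^b$. With $\varphi'\ge\cos\Gamma$ and $\psi'\le1/\cos\Gamma$, we obtain
\begin{equation}
\label{eq:Z}
\dot Z_v\le\sum_{u\in N(v)}c_{uv}(Z_u-Z_v)-e_v\cos\Gamma,\qquad Z_v(0)=0 .
\end{equation}
On $A$ we have $Z_v=0$. For $b\in B$ we have $h^B_b=h^b_b=x_b$, so $Z_b\le0$ by (\ref{eq:sandwich}).

\emph{Step 2: locating the positive terms.} Let
\[
P(t)=\{v\notin A\cup B: Z_v(t)\ge0\}.
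\]
We claim that $e_v(t)\le0$ for $v\notin P(t)$. This is clear on $A$. If $v\in B$, take $b=v$, so that $\mu_v^{A\cup\{b\}}=0$. In the remaining case $Z_v<0$, so $h^b_v>0$ for some $b$. Then $x_v^{A\cup\{b\}}<\tm_v$, and again $\mu_v^{A\cup\{b\}}=0$. In both cases $\nu^b_v=\mu^A_v\ge\nu^B_v$, which proves the claim.

\emph{Step 3: summation.} The function $Y=\sum_vZ_v^+$ is Lipschitz, and $Y(0)=0$. Since $\dot Z_v=0$ almost everywhere on $\{Z_v=0\}$, we have $\dot Y=\sum_{v\in P}\dot Z_v$. Sum (\ref{eq:Z}) over $P$. The edges inside $P$ cancel by symmetry. An edge from $v\in P$ to $u\notin P$ contributes at most zero, because $Z_u\le0\le Z_v$. By Step 2, $\sum_{v\in P}e_v\ge\sum_{v\in V}e_v$, and therefore
\begin{equation}
\label{eq:Y}
\int_0^T\sum_ve_v\,dt\le-\frac{Y(T)}{\cos\Gamma}.
\end{equation}

\emph{Step 4: the terminal terms.} If $h^b_v(T)\ge r_v$ for some $b$, then $f_v\le0$. Otherwise (\ref{eq:sandwich}) gives
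\[
f_v\le h^B_v(T)-\rho^{-1}\sum_bh^b_v(T)\le\frac{Z_v(T)}{\cos\Gamma}.
\]
Thus $\sum_vf_v\le Y(T)/\cos\Gamma$. Adding this to (\ref{eq:Y}) proves (\ref{eq:goal}).
\end{IEEEproof}

\subsection{Selecting the Inputs}
Let $\tilde D_v$ be the estimates of Lemma \ref{lem:num}, and let $\tilde D=\sum_v\tilde D_v$. Algorithm \ref{alg} applies the greedy rule to them.

\begin{algorithm}[ht]
\caption{Selection of a $w$-robust input set.}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, $K$, $w$, $\theta^0$, $\tm$, $\gamma$, $\epsilon$
\State $A\gets\emptyset$
\While{$\max_v\tilde D_v(A)>3\delta/4$}
\State choose $v\notin A$ minimizing $\tilde D(A\cup\{v\})$
\State $A\gets A\cup\{v\}$
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $\Gamma<\pi/2$, $w\ge0$, and $\epsilon>0$. Algorithm \ref{alg} is efficient and returns a $w$-robust set $A$ with
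\begin{equation}
\label{eq:alpha}
|A|\le\alpha\,k(w+\epsilon),\qquad\alpha=\frac{3}{\cos^2\Gamma}\Big(4+\ln\frac\Delta\epsilon\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $D(V)=0$, the loop stops after at most $n$ iterations, and efficiency follows from Lemma \ref{lem:num}. At termination every $D_v(A)\le\delta$, so $A$ is $w$-robust by Proposition \ref{prop:test}(b).

Let $B$ be a $(w+\epsilon)$-robust set of size $k=k(w+\epsilon)$. We have $k\ge1$, because without inputs the sum of the phases is unbounded for $\omega=w+\epsilon$. By Proposition \ref{prop:test}(a) and Lemma \ref{lem:mono}, every superset of $B$ has zero overflow, and $D(\emptyset)\le12k\Delta/\epsilon$.

Let $d_i$ be the overflow after $i$ iterations, and suppose that the loop continues. Some $D_v$ then exceeds $\delta/2$, so by Lemma \ref{lem:mono}(b) some node reduces the overflow by at least $\delta/2$. By Theorem \ref{th:ratio}, some node of $B$ reduces it by at least $\rho d_i/k$. The chosen node is within $\delta/4$ of the best, since $|\tilde D-D|\le\delta/8$. With $a=k\delta/(4\rho)$, it follows that
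\[
d_{i+1}\le d_i-\frac\delta4,\qquad d_{i+1}-a\le\Big(1-\frac\rho k\Big)(d_i-a).
\]
Put $R=48\Delta/(\epsilon\delta)=4800(\Delta/\epsilon)^3$. If the loop runs for $\lceil(k/\rho)\ln R\rceil$ iterations, the second inequality shows that the overflow is then at most $a+d_0/R\le2a$. By the first inequality, at most $8a/\delta=2k/\rho$ iterations follow. Hence $|A|\le(k/\rho)(3+\ln R)$. Since $\ln4800<9$, this proves (\ref{eq:alpha}).
\end{IEEEproof}

For safety limits of $\pi/4$, as in the power system study of \cite{clark}, the factor is $24+6\ln(\Delta/\epsilon)$. The theorem has the following consequence when the frequencies are known.

\begin{corollary}
\label{cor:known}
Let $\Gamma<\pi/2$, and run Algorithm \ref{alg} with $w_v=|\omega_v|$. The output $A$ guarantees practical synchronization for $\omega$. Moreover, $|A|\le\alpha|B|$ in each of the following cases.
\begin{enumerate}
\item[(a)] $B$ passes the tests of \cite{clark} for $\omega$ with margin $\epsilon$.
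\item[(b)] Either $\omega\ge0$ or $\omega\le0$, and $B$ guarantees practical synchronization for all $\omega'$ with $\|\omega'-\omega\|_\infty\le\epsilon$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Case (a) follows from (\ref{eq:bench}). In case (b), $B$ guarantees practical synchronization for $w+\epsilon$, after reversing all signs if necessary. It is then $(w+\epsilon)$-robust by Theorem \ref{th:env}.
\end{IEEEproof}

The second problem of \cite{clark} is to optimize the final deviation under a budget. Let $g_w(A)$ be the infimum of the targets $\gamma$ for which $A$ is $w$-robust, with $g_w(A)=\infty$ if there is none.

\begin{corollary}
Let $\Gamma<\pi/2$ and $\zeta>0$, and suppose that $g^*=\min_{|B|\le k}g_{w+\epsilon}(B)$ is finite. With $O(1+1/\zeta)$ runs of Algorithm \ref{alg}, one can find $A$ with $|A|\le\alpha k$ and $g_w(A)\le g^*+\zeta$.
\end{corollary}
\begin{IEEEproof}
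Try $\gamma=\zeta,2\zeta,\dots$, and return the first output of size at most $\alpha k$. By Theorem \ref{th:main}, this occurs no later than the first $\gamma>g^*$. Also $g^*\le\Gamma$.
\end{IEEEproof}

\section{Hardness Results}
\label{sec:hard}
We now examine three features of Theorem \ref{th:main}: the logarithm, the robust benchmark, and the half circle. In each reduction $\Delta/\epsilon$ is polynomial in $n$, so an efficient algorithm runs in polynomial time.

\subsection{The Logarithmic Factor}
Chleb\'ik and Chleb\'ikov\'a \cite{cc} proved that there is a constant $c_0$ such that, for every sufficiently large $d$, minimum dominating set in graphs of degree at most $d$ is NP-hard to approximate within $\ln d-c_0\ln\ln d$.

\begin{theorem}
\label{th:log}
Fix $\Gamma\in(0,\pi/2)$ and constants $0\le c<1$ and $c'$. Unless $\mathrm P=\mathrm{NP}$, there is no efficient $(c\ln(\Delta/\epsilon)+c')$-approximation for instances with this $\Gamma$.
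\end{theorem}
\begin{IEEEproof}
Give a graph of degree at most $d$ unit couplings. Fix a rational $\epsilon\in(0,\frac12\sin\Gamma]$, and set $w_v=\epsilon$ and $\theta^0_v=\tm_v=\gamma=\Gamma$. If $A$ fails to dominate a node, then the envelope of $(A,w)$ at that node starts at $\Gamma$ with velocity $\epsilon$. So $A$ is not $w$-robust.

If $A$ is dominating, let $y$ equal $0$ on $A$ and $\Gamma$ elsewhere. Then $C_v(y)\ge2\epsilon$ for $v\notin A$. By Lemma \ref{lem:comp}, the envelope of $(A,w+\epsilon)$ stays below $y$ as long as it is at most $\pi/2$, and hence for all time. So $A$ is $(w+\epsilon)$-robust by Theorem \ref{th:env}.

Both notions of robustness therefore coincide with domination. Since $\Delta/\epsilon\le2+d/\epsilon$, a large constant $d$ gives the claim.
\end{IEEEproof}

\subsection{Known Frequencies of Mixed Sign}
The other two reductions use nodes that are strongly coupled to an input. In both, $n$ may be assumed large.

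\begin{lemma}
\label{lem:anchor}
Let $\dot\theta=P(\sin a-\sin\theta)+f(t)$, where $|a|\le\pi/6$, $|f|\le f_0<P/2$, and $|\theta(0)|\le\pi/2$. Then
\[
|\theta(t)-a|\le|\theta(0)-a|\,e^{-Pt/3}+3f_0/P .
\]
\end{lemma}
\begin{IEEEproof}
The velocity points inward at $\pm\pi/2$. Between these values the cosine is concave, so its mean over the interval from $a$ to $\theta$ is at least $\frac12\cos a>\frac13$. Thus $\frac{d}{dt}|\theta-a|\le-\frac P3|\theta-a|+f_0$.
\end{IEEEproof}

The next theorem shows that the sign assumption in Corollary \ref{cor:known}(b) is needed. Here $\Delta$ is defined with $w=|\omega|$.

\begin{theorem}
\label{th:signed}
Fix $\beta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm finds, for every $\omega$, a set that guarantees practical synchronization for $\omega$ and is at most $n^{1-\beta}$ times as large as the smallest set that does so for all $\omega'$ with $\|\omega'-\omega\|_\infty\le\epsilon$. This holds even if $\theta^0_v=0$ and $\tm_v=\gamma=\pi/4$ for all $v$.
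\end{theorem}
\begin{IEEEproof}
We reduce from deciding whether a graph $H$ on $N$ vertices has an independent set of size $j\ge1$. Let $R=N^{\lceil3/\beta\rceil}$ and $\epsilon=0.01$. Put $g=\sin\frac{5\pi}{12}-\sin\frac\pi4>0.25$, and choose a rational $\nu$ within $\epsilon$ of $N\sin\frac\pi4+(j-\frac12)g$. The network has the following $n$ nodes, where $P=n^4$.
\begin{itemize}
\item A hub has frequency $nP$.
\item For each vertex $i$, a node $p_i$ has frequency $P/2$ and is coupled to the hub with strength $P$.
\item For each edge $\{i,i'\}$, there are $R$ edge tests. Each has frequency $3/4$ and unit couplings to $p_i$ and $p_{i'}$.
\item There are $R$ size tests. Each has frequency $-\nu$ and unit couplings to all $p_i$.
\end{itemize}

Suppose that $A$ guarantees practical synchronization and $|A|<R$. The hub is in $A$, since its frequency exceeds its total coupling. Each test has a copy outside $A$. Let $I=\{i:p_i\notin A\}$. At a limiting equilibrium, all phases are in $[-\frac\pi4,\frac\pi4]$, and $\theta_{p_i}=\frac\pi6+O(n^{-3})$ for $i\in I$. An edge inside $I$ would give $\frac34\le2\sin\frac\pi{12}+o(1)$, which is false. A size test gives $\nu\le N\sin\frac\pi4+|I|g+o(1)$. So $I$ is independent and $|I|\ge j$.

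Conversely, let $I$ be an independent set of size $j$. Pin the hub and all $p_i$ with $i\notin I$, a total of at most $N$ nodes, and perturb the frequencies by at most $\epsilon$. For $i\in I$, the velocity of $p_i$ points inward at $\pm\frac\pi4$, and Lemma \ref{lem:anchor} gives $\theta_{p_i}=\frac\pi6+O(n^{-3})$ for $t\ge n^{-2}$. Before that time the tests move by $O(1/n)$. Afterward, an edge test has velocity at most
\[
\tfrac34+\epsilon-\sin\tfrac\pi4-\sin\tfrac\pi{12}+o(1)<0
\]
at $\frac\pi4$, and at least $\frac34-\epsilon$ at $-\frac\pi4$. A size test has velocity at most $\epsilon-\nu<0$ at $\frac\pi4$, and at least $g/2-2\epsilon-o(1)>0$ at $-\frac\pi4$. All phases therefore stay in $[-\frac\pi4,\frac\pi4]$ and converge.

Since $n\le RN^2$, we have $n^{1-\beta}N<R$. The output of the supposed algorithm thus has fewer than $R$ nodes exactly when the independent set exists.
\end{IEEEproof}

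\subsection{Safety Limits Beyond the Half Circle}
An instance of \emph{pair covering} consists of a set of labels and nonempty lists $\Pi_e$ of pairs of distinct labels. A cover is a set of labels that contains a pair from every list, and the goal is a smallest cover. This problem includes Min-Rep. For every $\beta\in(0,1)$, it therefore has no polynomial-time approximation within $2^{(\log N)^{1-\beta}}$ on instances of size $N$, unless NP has quasi-polynomial-time algorithms \cite{kort}.

\begin{theorem}
\label{th:half}
Fix $\beta\in(0,1)$ and a rational $\sigma_0\in(0,0.1]$. Unless NP has quasi-polynomial-time algorithms, there is no efficient $2^{(\log n)^{1-\beta}}$-approximation for instances with $\Gamma=\pi/2+\sigma_0$ and $\gamma=\pi/4$.
\end{theorem}

The reduction exploits the maximum of the sine. If a node can reach phase $\pi/2$ despite one nearby input, then that input does not reduce its worst-case pull on a neighbor near phase $0$, although two inputs together may.

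\begin{IEEEproof}
Put $Q=100/\sigma_0$, $t_0=1/(500Q)$, and $\sigma=t_0/50$. Implied constants may depend on $\sigma_0$. The network has the following $n$ nodes, where $P=n^3$, $\kappa=n^{-2}$, and $\epsilon=n^{-3}$.
\begin{itemize}
\item A hub $z$ has $w_z=K_z+1$ and $\theta^0_z=0$.
\item Each label is a node with $w=P/2$ and $\theta^0=\pi/6$, coupled to $z$ with strength $P$.
\item Each pair in each list has a \emph{gate} with $w=1.9$ and a \emph{partner} with $w=0$. Both have $\theta^0=\pi/2-\sigma$. The gate has unit couplings to its two labels and coupling $4$ to its partner. The partner has coupling $Q$ to $z$.
\item Each list $\Pi_e$ has a \emph{monitor} with $w=\theta^0=0$. It has coupling $P$ to $z$ and coupling $\kappa$ to each of the $m_e=|\Pi_e|$ gates of the list. Its safety limit is $b_e=(\kappa/P)(m_e-\sigma^2/4)$.
\end{itemize}
All other safety limits equal $\Gamma$. Every $w$-robust set contains $z$. When $z$ is pinned, Lemma \ref{lem:anchor} shows that all monitors have phase $O(n^{-4})$.

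\emph{A cover together with $z$ is $(w+\epsilon)$-robust.} We check velocities at positive phases, the negative case being symmetric. The velocity of a label is negative at $\pi/6+1/n$, and that of a partner is negative at $\pi/2-\sigma$. These numbers therefore bound their absolute phases. By Lemma \ref{lem:anchor}, partners are within $0.1$ of zero for $t\ge12/Q$.

Gates have speed at most $8$, so they remain in $[-\Gamma,\Gamma]$ until time $12/Q$. Afterward, a gate with phase in $[\pi/4,\Gamma]$ is pulled downward by both labels and has velocity at most $1.9-4\sin(\pi/4-0.1)+o(1)<-0.5$. So it stays safe and ends in $[-\pi/4,\pi/4]$.

Each list has a gate whose labels are both pinned. At phase $\pi/2-\sigma$ this gate has velocity at most $1.9-2\cos\sigma+o(1)<0$, so its absolute phase never exceeds $\pi/2-\sigma$. The velocity of the monitor at $b_e$ is therefore at most
\begin{multline*}
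\kappa(m_e-1+\cos\sigma)-Pb_e+o(\kappa)\\
=\kappa\big(\cos\sigma-1+\sigma^2/4+o(1)\big)<0 .
\end{multline*}
Thus all safety limits hold. The trajectory converges, and its limit has norm at most $\pi/4$.

\emph{A $w$-robust set $A$ yields a cover of size at most $2|A|$.} Take the labels in $A$, and add one pair from each list that has a gate, partner, or monitor in $A$. Suppose that some list $\Pi_e$ remains uncovered. Then none of its gates, partners, or monitor is pinned, and each of its pairs has an unpinned label. Take $\omega=w$ and start the unpinned labels at $\pi/6$. By Lemma \ref{lem:anchor} they remain at $\pi/6+O(n^{-2})$. Up to errors $O(n^{-2})$ in the velocities, each gate of $\Pi_e$ and its partner then obey
\begin{align*}
\dot y&=1.9-4\sin(y-p)-\sin(y-\tfrac\pi6)-\sin(y-a),\\
\dot p&=-Q\sin p-4\sin(p-y),
\end{align*}
with $a\in\{0,\pi/6\}$.

In this two-dimensional system, $|\dot y|\le8$ and $|\ddot y|\le4Q+64\le5Q$. From $y=p=\pi/2-\sigma$ we have $\dot y(0)\ge0.9-\sin\frac\pi3>0.03$. Hence $\dot y\ge0.02$ on $[0,t_0]$, and $y(t_0)\ge\pi/2$. From $y=p=0$ we have $y(t_0)<\pi/2$. By continuity, some common initial value in $[0,\pi/2-\sigma]$ gives $y(t_0)=\pi/2$.

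Use such a value for each gate and partner of $\Pi_e$ in the full network, and start all remaining nodes at $0$. By Gronwall's inequality, these gates have phase $\pi/2+O(n^{-2})$ throughout $[t_0-n^{-2},t_0]$. On this interval the phase $s$ of the monitor satisfies
\[
\dot s=\kappa m_e-P\sin s+O(\kappa n^{-3}).
\]
Lemma \ref{lem:anchor} gives $s(t_0)\ge(\kappa/P)(m_e-o(1))>b_e$, which contradicts robustness.

If the smallest cover has size $\ell$, an $\alpha$-approximation therefore yields a cover of size at most $2\alpha(\ell+1)\le4\alpha\ell$. Since $n$ is polynomial in $N$, the claim follows from the hardness of pair covering with $\beta/2$ in place of $\beta$.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:concl}
We studied input selection for Kuramoto networks with positive symmetric couplings and safety limits inside a half circle. A single envelope determines whether an input set is robust, and the reduction in overflow has submodularity ratio at least $\cos^2\Gamma$. For fixed $\Gamma<\pi/2$, greedy selection comes within a factor $O(1+\log(\Delta/\epsilon))$ of the smallest set that is robust with margin $\epsilon$. This order is optimal unless $\mathrm P=\mathrm{NP}$.

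Several questions remain. Our upper and lower bounds differ by the factor $3/\cos^2\Gamma$ in the leading constant, and we have no approximation guarantee at $\Gamma=\pi/2$. We do not know whether an $O(\log n)$ factor is possible without a margin. Constraints on phase differences along edges, and second-order dynamics, are not controlled by our comparison arguments and would need other methods.

\end{document}
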